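# Saving Rounds in Quantum Communication Can Cost Exponentially Many Qubits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical protocol that exchanges $c$ bits can be run with $r$ messages and $O(r2^{c/r})$ bits. In particular, a conversation of $k$ one-bit messages can be shortened by any constant factor at a constant-factor cost in communication. It is natural to ask whether quantum protocols admit a similar speed-up.

We show that they do not. There is a constant $\varepsilon>0$ such that, for all sufficiently large $k$ and all $c\ge k$, some partial Boolean function has a $k$-message, $c$-qubit protocol, while every bounded-error protocol with at most $\varepsilon k$ messages needs $2^{\varepsilon c}$ qubits, even with prior entanglement. One message of $2^{O(c)}$ bits always suffices, so the bound is optimal up to the constant in the exponent.

Along the way we show that a strategy with little communication, run on a noisy input, can be realized so that all its intermediate states have small total influence.

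## I. Introduction

Klauck, Nayak, Ta-Shma and Zuckerman [1] asked whether qubits let two players get by with less interaction than bits do. They showed that in general they do not: some problems are easy with $k+1$ classical messages and hard with $k$ quantum messages. Behind their question lies a quantitative one. If a problem can be solved with $c$ qubits in $k$ messages, how many qubits may be needed when only $r<k$ messages are allowed?

Classical protocols obey a simple upper bound. Fix the random coins and put $h=\lceil c/r\rceil$. The active player announces her choices at all her nodes in the next $h$ levels of the protocol tree. The other player can then descend $h$ levels, report the path, and do the same. This uses $r$ messages and $O(r2^{c/r})$ bits.

A quantum player cannot copy her memory and try all possible incoming messages, so this argument fails. The general substitute is Kremer's simulation of an unentangled $c$-qubit protocol by one message of $2^{O(c)}$ bits [2]. This leaves a wide gap. When $r$ is a constant fraction of $c$, we know of no earlier result that excludes a simulation with $O(c)$ qubits.

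### Our Separation Results

We show that, in the worst case, Kremer's simulation cannot be substantially improved even if a constant fraction of the messages is kept. All protocols have error at most $1/3$.

**Theorem I.1.** *There are constants $\varepsilon>0$ and $k_0$ such that for all integers $c\ge k\ge k_0$ there is a partial Boolean function with the following properties. It has a protocol with at most $k$ messages and $c$ qubits that uses no prior entanglement. Every protocol for it with at most $\varepsilon k$ messages requires $2^{\varepsilon c}$ qubits, even with prior entanglement.*

**Corollary I.2.** *For some $\varepsilon>0$ and infinitely many $m$, there is a partial Boolean function on $m$-bit inputs with an $O(\log m)$-qubit protocol, for which every protocol with at most $\varepsilon\log m$ messages requires $m^{1/25}$ qubits, even with prior entanglement.*

By contrast, every problem with an $O(\log m)$-bit classical protocol has one with $\varepsilon\log m$ messages and $O(\log m)$ bits. Quantum protocols can thus depend on interaction exponentially more strongly than classical ones. Two restrictions should be kept in mind. Our function is partial, and $\varepsilon$ is small: we do not show that every constant-factor saving is exponentially expensive.

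The hard problem is an analogue of pointer jumping in which the pointer is a quantum state, almost all of which stays in the players' memories. In each step one player rotates her memory together with a short message. The players must test where the state ends up.

The proof has three parts. We first condition on the trajectory of one vector, which makes the players' inputs independent. Next we use information theory to make all states of the protocol low-degree functions of the inputs. Finally, we assign each step of the problem to the move of the protocol that accounts for it. When there are few moves, many steps must share a move, and this costs exponentially in amplitude.

### Previous Work

The round hierarchies of Refs. [1], [3] concern problems with efficient classical protocols, so they are subject to the $O(r2^{c/r})$ bound above. For Set Disjointness, which has complexity $c=\Theta(\sqrt m)$, the cost with $r\le c$ messages is $c^2/r$ up to logarithmic factors [4]–[6]. Girish, Sinha, Tal and Wu [7] proved strong adaptivity hierarchies for quantum query algorithms, and Chia *et al.* [8] ruled out parallel fast-forwarding in oracle models. In both settings the algorithm sees its input only through queries. Our problem is related to those of Refs. [2], [9], [10], where the whole state is sent in every step.

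We borrow several ideas.

- Theorem III.1 and Lemma IV.2 descend from the Average Encoding Theorem and the Local Transition Lemma of Ref. [1].
- Optimizing a purification to control its derivative is familiar from quantum metrology [11], [12]. We combine it with the theory of strategies of Gutoski and Watrous [13].
- Holding the inputs in superposition and tracking their degree is as in Zhandry [14].
- Reducing a distinguishing task to second-order Fourier coefficients follows Raz and Tal [15]. Bounding Fourier weight by products of operator norms follows Ref. [7].
- Lemma VI.2 is modelled on Buchholz's inequality for free groups [16].

The paper is organized as follows. Section II gives background, and Section III proves the information-theoretic inequality. Section IV describes the model and applies the inequality to strategies. Section V defines the problem and proves the separation, except for one lemma, which occupies Section VI.

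## II. Background

We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_2$ for the Frobenius norm. A *contraction* is an operator of norm at most 1. Entropies are in nats, and $\log$ is to base 2.

### A. Functions On The Cube

Let $L^2$ be the space of functions on $\{\pm1\}^{\mathcal E}$ with the uniform measure, and let $\chi_S$ be the characters. Put $a_e\chi_S=\chi_{S\setminus e}$ if $e\in S$, and $a_e\chi_S=0$ otherwise. Multiplication by $x_e$ is the operator $a_e+a_e^\dagger$. The operator $\Delta=\sum_e a_e^\dagger a_e$ measures degree. The *total influence* of a vector- or matrix-valued function is
$$\mathrm{Inf}(F)=\langle F,\Delta F\rangle=\tfrac14\sum_e \mathbf E_x\|F(x)-F(x^{\oplus e})\|_2^2 .$$

For $H\subseteq\mathcal E$, let $F_H$ be the average of $F$ over the coordinates outside $H$. The *noisy version* of $F$ is $F^\circ=\mathbf E_HF_H$, with $H$ uniform. Passing to $F^\circ$ multiplies the coefficient of $\chi_S$ by $2^{-|S|}$.

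### B. Relative Entropy And Random Matrices

**Fact II.1.** *For density matrices, $S(\rho\|\sigma)\ge\|\sqrt\rho-\sqrt\sigma\|_2^2$.*

Indeed, Jensen's inequality in the two eigenbases gives $S(\rho\|\sigma)\ge-2\ln\mathrm{Tr}\sqrt\rho\sqrt\sigma$. The next facts are standard [17].

**Fact II.2.**

1. *The singular values of an $a\times a'$ standard Gaussian matrix, $a\ge a'$, lie within $\sqrt{a'}+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$. Hence an $N\times N$ Gaussian matrix $G$ with entries of variance $1/N$ has $\mathbf E\|G\|^{2N}\le2^{O(N)}$.*
2. *A uniform $L\times L$ sign matrix $X$ has $\mathbf E\|X\|^2=O(L)$.*
3. *A uniform unit vector $v\in\mathbb R^n$ has $\mathbf E\max_ev_e^2=O(\log n/n)$.*

## III. Average Encoding For Influences

An encoding that carries little information may still be sensitive to every bit, as the parity function shows. Hiding a random half of the bits removes this obstacle.

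**Theorem III.1.** *Let $\rho(x)$, $x\in\{\pm1\}^{\mathcal E}$, be density matrices with $\rho(x)\le\Lambda\sigma$ for a fixed density matrix $\sigma$. Then $\mathbf E_H\,\mathrm{Inf}(\sqrt{\rho_H})\le\ln\Lambda$.*

*Proof.* Let $X$ be uniform and let $B$ hold $\rho(X)$. Then $I(X:B)\le\mathbf E\,S(\rho(X)\|\sigma)\le\ln\Lambda$. For $e\notin H$ put
$$I_e(H)=I(X_e:B\mid X_H)=I(X_e:BX_H).$$
By strong subadditivity this is nondecreasing in $H$. Let $h(\theta)=\mathbf E\,I(X_H:B)$, where $H$ contains each element independently with probability $\theta$. Then $h'(\theta)=\sum_e\mathbf E\,I_e(H\setminus e)$ is nonnegative and nondecreasing, so $h'(1/2)\le2\ln\Lambda$.

Let $e\in H$ and fix $x$ on $H\setminus e$. Let $\rho_\pm$ be the two resulting values of $\rho_H$, and $\bar\rho$ their average. By Fact II.1,
$$\tfrac12S(\rho_+\|\bar\rho)+\tfrac12S(\rho_-\|\bar\rho)\ge\tfrac14\|\sqrt{\rho_+}-\sqrt{\rho_-}\|_2^2 .$$
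So the influence of $e$ on $\sqrt{\rho_H}$ is at most $I_e(H\setminus e)$. If $e\notin H$ the influence is zero. The event $e\in H$ is independent of $H\setminus e$, so the expected total influence is at most $h'(1/2)/2$. ∎

## IV. The Communication Complexity Model

We use Yao's model as in Ref. [1]. The players alternate, message lengths are fixed in advance, and the last receiver announces the answer. Prior entanglement means an arbitrary finite-dimensional state that is independent of the inputs.

### A. Strategies And Chains

A *strategy* with $\ell$ moves and message space $\mathcal M$ is a sequence of contractions
$$A_i:\mathcal A_{i-1}\otimes\mathcal M\to\mathcal A_i\otimes\mathcal M,\qquad \mathcal A_0=\mathcal A_\ell=\mathcal A .$$
Its *width* is $\omega=\log\dim\mathcal M\ge1$. A *chain* consists of a strategy $(A_i)$ depending on Alice's input, a strategy $(B_i)$ depending on Bob's input, and fixed vectors $\xi,\xi'\in\mathcal A\otimes\mathcal M\otimes\mathcal B$ of norm at most 1. We list its moves $A_1,B_1,\dots,A_\ell,B_\ell$ as $W_1,\dots,W_{2\ell}$ and put
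$$\psi_j=W_j\cdots W_1\xi,\qquad \phi_j=W_{j+1}^\dagger\cdots W_{2\ell}^\dagger\xi' .$$
The chain has *length* $2\ell$ and *value* $\langle\phi_j|\psi_j\rangle$. Padding with zeros makes all spaces independent of the inputs.

The acceptance probability of an $r$-message, $C$-qubit protocol with prior entanglement is the value of a chain with $\ell=r+1$ and width $C$. To see this, run the protocol, project on acceptance, and run it backwards.

For a list $\tau=(m_1,m_1',\dots,m_i,m_i')$ of basis states of $\mathcal M$, put
$$A_\tau=\langle m_i'|A_i|m_i\rangle\cdots\langle m_1'|A_1|m_1\rangle .$$
The family $(A_\tau)$ with $i=\ell$ is the *tensor* of the strategy. The value of a chain is bilinear in the two tensors. The *forward map* $F_i$ sends $v\otimes|\tau\rangle$ to $A_\tau v\in\mathcal A_i$. The *backward map* $G_i$ is defined in the same way from $A_\ell^\dagger,\dots,A_{i+1}^\dagger$. For every $i$, the blocks of $G_i^\dagger F_i$ form the tensor.

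A *partner* for the first $i$ moves has a memory $\mathcal B$ of its own. It supplies an initial vector of norm at most 1 in $\mathcal A\otimes\mathcal M\otimes\mathcal B$, and applies a contraction on $\mathcal M\otimes\mathcal B$ after each move. The resulting vector is $(F_i\otimes I)\beta$, where $\beta=\sum_\tau|\tau\rangle\beta_\tau$ depends only on the partner and $\|\beta_\tau\|\le1$. Its norm is $\|F_i\sqrt R\|_2$, where $R$ is the reduced state of $\beta$ on the domain of $F_i$.

Let $\mathcal R_i$ be the closure of the set of all such $R$. It is compact, and it is convex because we can take direct sums of partners. Define $\mathcal R_i'$ likewise for $G_i$. There are at most $\Theta=2^{2\ell\omega}$ lists $\tau$, so for $R\in\mathcal R_i$,
$$\mathrm{Tr}\,R\le\Theta,\qquad\|F_i\|^2\le\Theta,\qquad\|F_i\sqrt R\|_2\le1. \tag{1}$$
The same bounds hold for $G_i$ and $\mathcal R_i'$. The last bound has a converse.

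**Fact IV.1** (Gutoski and Watrous [13, Theorems 5, 6 and 9]). *Let $i\ge1$. Suppose a linear map $F$ into a space $\mathcal K$ satisfies $\|F\sqrt R\|_2\le1$ for all $R\in\mathcal R_i$. Then $F$ is the forward map of a sequence of $i$ moves whose last memory space is $\mathcal K$.*

In detail, those theorems give $i$ isometric moves whose forward map $F'$ satisfies $F^\dagger F\le F'^\dagger F'$. Hence $F$ is $F'$ followed by a contraction.

### B. Strategies Of Low Degree

**Lemma IV.2.** *Let a strategy with $\ell$ moves and width $\omega$ depend on $x\in\{\pm1\}^{\mathcal E}$, and put $\Gamma=10\ell\omega$. The noisy version of its tensor is the tensor of a strategy, with the same $\ell$ and $\mathcal M$, whose maps satisfy*
$$\mathrm{Inf}(F_i\sqrt R)+\mathrm{Inf}(G_i\sqrt{R'})\le\Gamma$$
*for all $0\le i\le\ell$, $R\in\mathcal R_i$ and $R'\in\mathcal R_i'$.*

*Proof.* Modify the strategy as follows. The first move appends a uniform superposition over pairs $(H,x')$, with $H\subseteq\mathcal E$ and $x'\in\{\pm1\}^{\mathcal E}$. All moves use the input that agrees with $x$ on $H$ and with $x'$ elsewhere. The last move projects the new register onto the uniform superposition. This realizes the noisy tensor. Denote the new maps by $\tilde F_i,\tilde G_i$.

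For $i=0$ or $i=\ell$, one map is constant and the other is the noisy version of the old map. The bound then follows from (1) and $\max_jj4^{-j}\le1$.

Fix $0<i<\ell$ and, for the moment, $R$ and $R'$. Using the old maps, put $M(x)=[F_i\sqrt R\ \ G_i\sqrt{R'}]$ and $\rho=M^\dagger M$. By (1), the matrix $\frac12\rho\oplus(1-\frac12\mathrm{Tr}\rho)$ is a density matrix. It is dominated by $\Theta(R\oplus R')\oplus1$, which has trace at most $3\Theta^2$. Theorem III.1 gives
$$\mathbf E_H\,\mathrm{Inf}(\sqrt{\rho_H})\le2\ln(3\Theta^2)\le8\ell\omega .$$

Define $\tilde M$ in the same way from the new maps. Its rows with a given $H$ form a block $\tilde M_H$ with $\tilde M_H^\dagger\tilde M_H=2^{-|\mathcal E|}\rho_H$. By polar decomposition there is an isometry $V(x)$, from the memory into a larger space, such that $V\tilde M$ consists of the blocks $2^{-|\mathcal E|/2}\sqrt{\rho_H}$ and zeros. Thus $\mathrm{Inf}(V\tilde M)\le8\ell\omega$.

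It remains to make $V$ independent of $R$ and $R'$. For any family $V(x)$ of isometries,
$$\mathrm{Inf}(V\tilde M)=\mathrm{Tr}(\Phi_VR)+\mathrm{Tr}(\Psi_VR'),$$
where $\Phi_V=\sum_e\mathbf E\,(a_e(V\tilde F_i))^\dagger a_e(V\tilde F_i)$, and $\Psi_V$ is defined likewise from $\tilde G_i$. The pairs $(\Phi_V,\Psi_V)$ form a convex set, since $\sqrt\theta\,V\oplus\sqrt{1-\theta}\,V'$ is again an isometry. By the minimax theorem, a single family $V_i$ achieves the bound $\Gamma$ on all of the compact convex set $\mathcal R_i\times\mathcal R_i'$.

Let $V_0$ and $V_\ell$ be the identity, and replace the $i$-th move $\tilde A_i$ by $V_i\tilde A_iV_{i-1}^\dagger$. The tensor is unchanged, and the maps become $V_i\tilde F_i$ and $V_i\tilde G_i$. ∎

### C. From Correlations To Wires

A bilinear form $\sigma'^{\mathsf T}T\sigma$ in random signs can be large even when $T$ is a contraction. The next lemma shows that its correlation with a chain behaves like a single application of $T$.

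**Lemma IV.3.** *Let $p$ be the value of a chain of length $2\ell$ and width $\omega$, with inputs $(\sigma,x)$ for Alice and $(\sigma',y)$ for Bob. Here $\sigma,\sigma'\in\{\pm1\}^n$, and $\sigma,\sigma',x,y$ are independent uniform sign vectors. Let $T(x,y)$ be an $n\times n$ matrix. Then*
$$|\mathbf E\,p\,\sigma'^{\mathsf T}T\sigma|\le160\,\ell^3\omega\,|\mathbf E\langle\phi_j|T^\#|\psi_j\rangle|$$
*for some chain of length $2\ell$ with inputs $x,y$ and message space $\mathcal M\otimes\mathbb C^n$, some $1\le j<2\ell$, and some $T^\#\in\{T,T^{\mathsf T}\}$ acting on $\mathbb C^n$.*

*Proof.* Fix $x$ and apply Lemma IV.2 to Alice's strategy as a function of $\sigma$. Let $\hat A^e=\mathbf E_\sigma\,\sigma_eA_\tau$ be the first-order coefficients of her original tensor. Since $\sigma_e=a_e+a_e^\dagger$, for every $i$ we have
$$\tfrac12\hat A^e=X_i^e+Y_i^e,\qquad X_i^e=\mathbf E_\sigma\,G_i^\dagger(a_eF_i),\qquad Y_i^e=\mathbf E_\sigma\,(a_eG_i)^\dagger F_i .$$
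Here $X_0=0$ and $Y_\ell=0$.

Say that a family of tensors indexed by $e\in[n]$ is *emitted at move $i$* if it comes from a strategy whose $i$-th move has an extra output in $\mathbb C^n$, with coordinate $e$. Define *absorbed at move $i$* likewise, with an extra input. By keeping this register in memory, we can delay an emission or advance an absorption.

For $i\ge1$, the map $\Gamma^{-1/2}\sum_e|e\rangle\otimes a_eF_i$ into $\mathbb C^n\otimes L^2\otimes\mathcal A_i$ satisfies the hypothesis of Fact IV.1. Realize it by $i$ moves and output the first register. Then perform the remaining moves controlled by $\sigma$, and project $L^2$ onto the constant function. This shows that $X_i/\sqrt\Gamma$ is emitted at move $i$. The same argument for the adjoint strategy shows that $Y_i/\sqrt\Gamma$ is absorbed at move $i+1$, for $i<\ell$.

Now $\frac12\hat A=\sum_{i=1}^\ell Z_i$, where
$$Z_i=X_i-X_{i-1}=Y_{i-1}-Y_i .$$
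So $Z_i/\sqrt\Gamma$ is a difference of two families emitted at move $i$, and also a difference of two families absorbed at move $i$. Decompose Bob's coefficients into terms $Z_{i'}'$ in the same way. By bilinearity,
$$\mathbf E_{\sigma,\sigma'}\,p\,\sigma'^{\mathsf T}T\sigma=4\sum_{i,i'}\sum_{e,e'}T_{e'e}\,\mathrm{value}(Z_i^e,Z_{i'}'^{\,e'}).$$

For each pair $(i,i')$, use emission for the earlier move and absorption for the later one. Carry the emitted register in the message, with $T$ or $T^{\mathsf T}$ applied to it right after the emission. Before the emission and after the absorption, it is kept in a fixed basis state. This gives at most $4\ell^2$ chains, each with coefficient $\pm4\Gamma$. Average over $x,y$ and take the largest term. ∎

## V. The Cost Of Saving Rounds

### A. The Communication Problem And Its Complexity

The parameters are an integer $b$ and a power of two $d$. Put
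$$K=4000,\qquad\kappa=2Kb,\qquad N=d^{12b},\qquad n=N^2d,\qquad L=N(d-1).$$
We regard $\mathbb R^n$ as two *memory registers* $\mathsf P,\mathsf Q$ of dimension $N$ and a *message register* $\mathsf M$ of dimension $d$.

There are $\kappa$ *layers*, split into $K$ *phases* of $2b$ consecutive layers. Alice owns the odd layers and Bob the even ones. In odd phases, Alice's layers act on $\mathsf{PM}$ and Bob's on $\mathsf{QM}$. In even phases the memory registers are exchanged. The $b$ layers of one player in one phase form a *track*.

**Definition V.1** (Vector Jumping). The owner of layer $t$ is given an orthogonal $Nd\times Nd$ matrix $O_t$, which acts on the two registers of that layer. Let $U$ be the product $O_\kappa\cdots O_1$ on $\mathbb R^n$. Alice also has a unit vector $u\in\mathbb R^n$, and Bob a unit vector $w\in\mathbb R^n$. The function $\mathrm{VJ}_{b,d}$ is 1 if $\langle w,Uu\rangle\ge0.9$, and 0 if $|\langle w,Uu\rangle|\le0.1$.

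To obtain a finite problem, round all entries to precision $n^{-3}$. The legal inputs are the roundings of legal real instances. Two instances with the same rounding have values of $\langle w,Uu\rangle$ that differ by $o(1)$. So the function is well defined, and the players may use any real inputs consistent with their strings. Conversely, a protocol for the finite problem solves the real one. For large $b$ the input length is at most $d^{25b}$.

**Theorem V.1.** *There are constants $b_0,d_0$ such that the following holds for $b\ge b_0$ and $d\ge d_0$. The function $\mathrm{VJ}_{b,d}$ has a protocol with fewer than $2Kb$ messages, at most $26Kb\log d$ qubits, and no prior entanglement. Every protocol for it with at most $b/5$ messages uses more than $d^b$ qubits, even with prior entanglement.*

*Proof* (Of Theorem I.1 and Corollary I.2). We may take $d_0$ to be a power of two. Given $c\ge k$, choose $b=\lfloor k/(26K\log d_0)\rfloor$ and $\log d=\lfloor c/(26Kb)\rfloor$. Then $d\ge d_0$, $b=\Omega(k)$ and $d^b=2^{\Omega(c)}$, and the protocol of Theorem V.1 has at most $k$ messages and $c$ qubits. For the corollary, take $d=d_0$ and pad the inputs to $m=d^{25b}$ bits. ∎

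The upper bound in Theorem V.1 is immediate. Alice prepares $u$, and the players apply the layers in order, passing $\mathsf M$ back and forth. They exchange memory registers when the phase changes. Alice sends one memory register with her first message and one with her last. Bob accepts with probability $\langle w,Uu\rangle^2$ by projecting onto $w$. The cost is at most $\kappa\log d+2K\log N=26Kb\log d$.

We turn to the lower bound. All implied constants are absolute. We choose $d_0$ last, so that each factor $2^{O(b)}$ below is at most $d^{b/10}$.

Let the $O_t$ be independent and Haar distributed, and let $\alpha_0$ be a uniform unit vector. The vectors $\alpha_t=O_t\alpha_{t-1}$, together with $\alpha_0$, form the *trajectory*. Choose independent uniform unit vectors $u'\perp\alpha_0$ and $w'\perp\alpha_\kappa$. For $0<\lambda\le1$ put
$$u=\sqrt{1-\lambda}\,\alpha_0+\sqrt\lambda\,u',\qquad w=\sqrt{1-\lambda}\,\alpha_\kappa+\sqrt\lambda\,w',\qquad z=\langle w',Uu'\rangle .$$

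**Lemma V.2.** *Let $p$ be the acceptance probability of a protocol for $\mathrm{VJ}_{b,d}$. For some $\lambda$ we have $n\,\mathbf E[pz]\ge1/12$.*

View $\alpha_{t-1}$ and $\alpha_t$ as $Nd\times N$ matrices, with rows indexed by the registers of layer $t$. Let $S_t$ and $S_t'$ be their column spaces, which almost surely have dimension $N$. The trajectory determines $O_t$ on $S_t$ and leaves it uniform on the complement. Thus, conditioned on the trajectory,
$$O_t=\bar O_t+P_t'\Omega_tP_t^{\mathsf T}. \tag{2}$$
Here $\bar O_t$ is a fixed partial isometry from $S_t$ to $S_t'$, and $P_t,P_t'$ are fixed isometries from $\mathbb R^L$ onto $S_t^\perp,S_t'^\perp$. The matrices $\Omega_t$ are independent and Haar distributed. In particular, the two players' inputs are now independent.

Expand $U=\sum_{J\subseteq[\kappa]}U_J$, where $U_J$ uses the first term of (2) in the layers of $J$ and the second term elsewhere. Call the layers of $J$ *fixed* and the others *free*. Terms with many fixed layers are negligible.

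**Lemma V.3.** *Except with probability $e^{-\Omega(N)}$, the trajectory is such that $\mathbf E\|U_Ju'\|\le d^{-28b}$ for every $J$ with $|J|\ge60b$. The expectation is conditioned on the trajectory.*

The remaining terms are handled by the main lemma.

**Lemma V.4.** *Let $|J|<60b$ and $T=T_\kappa\cdots T_1$, where $T_t$ acts on the registers of layer $t$. For $t\in J$, let $T_t$ be a fixed real contraction. For $t\notin J$, let $T_t=P_t'X_tP_t^{\mathsf T}/\sqrt L$, where $P_t,P_t'$ are fixed real isometries and the $X_t$ are independent uniform $L\times L$ sign matrices.*

*Consider a chain of length $s\le b/2$ and width at most $2d^b$, in which each player's input consists of the $X_t$ of her own layers. Suppose its message space has a factor $\mathbb C^n$. Then for $1\le j<s$ and $T^\#\in\{T,T^{\mathsf T}\}$,*
$$|\mathbf E\langle\phi_j|T^\#|\psi_j\rangle|\le d^{-2b}.$$

We defer the proofs and first show how these lemmas give the lower bound.

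*Proof* (Of Theorem V.1). Suppose a protocol uses at most $b/5$ messages and $d^b$ qubits. Then $p$ is the value of a chain of length $2\ell\le b/2$ and width $d^b$. We show that $n\,\mathbf E[pz]=o(1)$ for every $\lambda$, contradicting Lemma V.2.

The exceptional trajectories of Lemma V.3 contribute $ne^{-\Omega(N)}$. On the other trajectories, the sets with $|J|\ge60b$ contribute at most $n2^\kappa d^{-28b}=o(1)$. So fix a trajectory and a set $J$ with $|J|<60b$.

We first replace the Haar matrices by sign matrices. Let $X=\Omega(X)|X|$ be a polar decomposition of a uniform sign matrix, with $\Omega(X)$ orthogonal. Let $V,V'$ be independent Haar matrices. Then $\Omega=V\Omega(X)V'$ is Haar, and $\Omega,X,V'$ are independent. Since $VXV'=\Omega\,V'^{\mathsf T}|X|V'$,
$$\mathbf E\big[VXV'/\sqrt L\;\big|\;\Omega\big]=\gamma\,\Omega,\qquad\gamma=L^{-3/2}\,\mathbf E\,\mathrm{Tr}|X| .$$
As $\mathrm{Tr}|X|\ge L^2/\|X\|$, Fact II.2 shows that $\gamma$ is at least a positive constant.

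Generate $\Omega_t$ in this way for each free layer. At the cost of a factor $2^{O(b)}$, we may replace $\Omega_t$ in $U_J$ by $V_tX_tV_t'/\sqrt L$. Now fix all $V_t,V_t'$, and fix $\Omega_t$ for $t\in J$. Then $U_J$ has become a matrix $T$ as in Lemma V.4.

Next, fix the absolute values of the coordinates of $u'$ and $w'$ in orthonormal bases of $\alpha_0^\perp$ and $\alpha_\kappa^\perp$. Their signs remain uniform. Adding a dummy sign to each, we can write
$$\sqrt n\,u'=\mu B\sigma,\qquad\sqrt n\,w'=\mu'B'\sigma',$$
where $B,B'$ are fixed contractions and $\sigma,\sigma'\in\{\pm1\}^n$ are uniform. By Fact II.2, the scalars $\mu,\mu'$ can be chosen with $\mathbf E\mu\mu'=O(\log n)$.

Each player's input is now a function of her own signs. Apply Lemma IV.3 to $B'^{\mathsf T}TB$, and absorb $B$ and $B'$ into the two neighbouring moves. The new chain has width $d^b+\log n\le2d^b$, so Lemma V.4 applies. Summing over $J$, the total contribution to $n\,\mathbf E[pz]$ is at most
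$$2^{O(b)}\cdot O(\log n)\cdot160\ell^3d^b\cdot d^{-2b}=o(1).$$
This is the desired contradiction. ∎

### B. The Key Lemmas

*Proof* (Of Lemma V.2). We have $\langle w,Uu\rangle=1-\lambda(1-z)$. The variable $z$ is independent of the $O_t$, and is distributed as one coordinate of a uniform unit vector in $\mathbb R^{n-1}$. Given the $O_t$ and $z$, the pair $(Uu,w)$ is uniform among pairs of unit vectors with the stated inner product, by rotation invariance.

Let $A(t)$ be the mean acceptance probability when this inner product is $1-t$. Then $\mathbf E[pz]=\mathbf E[zA(\lambda(1-z))]$. Changing variables and using $\mathbf Ez=0$, we get
$$\int_{1/20}^1\mathbf E[pz]\,\frac{d\lambda}\lambda=\mathbf E\left[z\int_{1-z}^1\big(A(t/20)-A(t)\big)\frac{dt}t\right].$$
If $|z|\le0.1$, correctness of the protocol gives $A(t/20)-A(t)\ge1/3$ on the range of integration. The bracket is then at least $-\frac13z\ln(1-z)\ge0.3z^2$. The density of $z$ is proportional to $(1-z^2)^{(n-4)/2}$, so larger values of $|z|$ contribute only $e^{-\Omega(n)}$. Since $\mathbf Ez^2=1/(n-1)$, the integral is at least $1/(4n)$. The lemma follows from $\ln20<3$. ∎

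*Proof* (Of Lemma V.3). We also write $S_t$ and $S_t'$ for the projectors onto $S_t\otimes\mathbb R^N$ and $S_t'\otimes\mathbb R^N$. We claim that, except with probability $e^{-\Omega(N)}$, every $t$ that is not first in its phase has these two properties:

1. The projector onto $S_t\subset\mathbb R^{Nd}$ has partial trace over $\mathsf M$ of norm at most 4.
2. The restriction of $S_tS_{t-1}'$ to $\alpha_{t-1}^\perp$ has norm $O(d^{-1/2})$.

The vector $\alpha_{t-1}$ is uniform. Up to scaling, it is therefore a list of independent $N\times N$ Gaussian matrices $G_1,\dots,G_d$ with entries of variance $1/N$. We index their rows by the memory register of layer $t$. By Fact II.2, except with probability $e^{-\Omega(N)}$, both $\sum_iG_i^{\mathsf T}G_i$ and $\sum_iG_iG_i^{\mathsf T}$ have spectrum in $[d/2,2d]$. The partial trace in property 1 is $\sum_iG_i(\sum_{i'}G_{i'}^{\mathsf T}G_{i'})^{-1}G_i^{\mathsf T}$, so that property follows.

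The ranges of $S_t$ and $S_{t-1}'$ are $\{(G_iX)_i\}$ and $\{(YG_i)_i\}$, with $X,Y$ arbitrary matrices. Both parametrizations expand norms by at least $\sqrt{d/2}$. The inner product of two such vectors is $\langle Y,\sum_iG_iXG_i^{\mathsf T}\rangle$, and $\mathbf E\,G_i\otimes G_i$ has rank one. So the second singular value of $S_tS_{t-1}'$ is at most $2\|Z\|/d$, where
$$Z=\sum_i(G_i\otimes G_i-\mathbf E\,G_i\otimes G_i).$$
Both projectors fix $\alpha_{t-1}$, so property 2 follows if $\|Z\|=O(\sqrt d)$.

For this we use a standard moment argument (see Refs. [18], [19]). Let $G_i'$ be independent copies. Symmetrizing, and rotating $(G,G')$ by $45^\circ$, gives
$$\mathbf E\|Z\|^{2N}\le2^{2N}\,\mathbf E\Big\|\sum_iG_i\otimes G_i'\Big\|^{2N}\le2^{2N}\sum_{i_1,\dots,i_{2N}}\big(\mathbf E\,\mathrm{Tr}\,G_{i_1}G_{i_2}^{\mathsf T}\cdots G_{i_{2N}}^{\mathsf T}\big)^2 .$$
Each expected trace is nonnegative and at most $N\,\mathbf E\|G_1\|^{2N}$. Their sum is at most $d^NN\,\mathbf E\|G_1\|^{2N}$, because $\sum_iG_i$ is distributed as $\sqrt d\,G_1$. Hence $\mathbf E\|Z\|^{2N}\le2^{O(N)}d^N$. Markov's inequality and a union bound over $t$ prove the claim.

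Now let $\beta_t$ be the result of applying the first $t$ factors of $U_J$ to $u'$. Then $\beta_t\perp\alpha_t$, and $\|\beta_t\|$ is nonincreasing. Let $t\in J$ not be first in its phase, so that $\|\beta_t\|=\|S_t\beta_{t-1}\|$.

If $t-1\in J$, then $\beta_{t-1}=S_{t-1}'\beta_{t-1}$, and property 2 gives $\|\beta_t\|^2\le O(1/d)\|\beta_{t-1}\|^2$.

If $t-1\notin J$, average over $\Omega_{t-1}$. This gives $\mathbf E\beta_{t-1}\beta_{t-1}^{\mathsf T}\le\rho\otimes I/L$, where $\rho$ is the reduced state of $\beta_{t-2}$ on the memory register of layer $t$. Property 1 then gives $\mathbf E\|\beta_t\|^2\le(4N/L)\|\beta_{t-2}\|^2$.

These estimates use disjoint sets of layers. Therefore $\mathbf E\|\beta_\kappa\|^2\le2^{O(b)}d^{-(|J|-K)}\le d^{-56b}$ for $b\ge K$. ∎

## VI. A Speed Limit For Chains Of Low Degree

In this section we prove Lemma V.4. Put $D=\sqrt N=d^{6b}$. We work in the tensor product of the spaces $L^2$ of the free layers. Let $\Pi_t$ project onto degree at most $D$ in the variables of layer $t$, and let $\Pi=\prod_t\Pi_t$.

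A free layer has the form $T_t=\sum_ex_eT_e$, where the tensors $\sqrt L\,T_e$ are real and orthonormal. Each has four indices, which we call *legs*: a memory leg and a message leg on either side. An *orientation* declares each leg to be *in* or *out*, and so turns the tensor into a matrix. We will need orientations other than the natural one.

### A. One Layer

**Lemma VI.1.** *Fix an orientation, and let $d_{\rm in}$ and $d_{\rm out}$ be the dimensions of the input and output spaces. Put $\mathbf a=\sum_ea_e\otimes T_e$ and $\mathbf c=\sum_ea_e^\dagger\otimes T_e$. Then*
$$\|\Pi_t\mathbf a\|^2,\ \|\mathbf a\Pi_t\|^2\le\frac{d_{\rm in}+D}L,\qquad\|\Pi_t\mathbf c\|^2,\ \|\mathbf c\Pi_t\|^2\le\frac{d_{\rm out}+D}L .$$

*Proof.* Since $a_ea_{e'}^\dagger=a_{e'}^\dagger a_e+\delta_{ee'}(1-2a_e^\dagger a_e)$,
$$\mathbf a\mathbf a^\dagger\le\sum_eT_eT_e^\dagger+\sum_{e,e'}a_{e'}^\dagger a_e\otimes T_eT_{e'}^\dagger .$$
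Let $\Upsilon$ be the isometry that sends $|e\rangle$ to the vector $\sqrt L\,T_e$. The first sum is $\mathrm{Tr}_{\rm in}(\Upsilon\Upsilon^{\mathsf T})/L\le d_{\rm in}/L$. For the second,
$$\sum_{e,e'}|e'\rangle\langle e|\otimes T_eT_{e'}^\dagger=\tfrac1L(\Upsilon^{\mathsf T}\otimes I)\,\mathrm{Swap}\,(\Upsilon\otimes I),$$
where Swap exchanges the two copies of the output space. This matrix has norm at most $1/L$, so the second sum is at most $\Delta/L$. This bounds $\Pi_t\mathbf a$, and hence also $\mathbf a\Pi_t=\Pi_t\mathbf a\Pi_t$. For $\mathbf c$, reverse the orientation and take adjoints. ∎

Count in-legs for $\mathbf a$ and out-legs for $\mathbf c$. The norms in the lemma are then at most
$$\begin{cases}2d^{(h-1)/2}&\text{with one memory leg and $h$ message legs,}\\ N^{-1/4}&\text{with no memory leg.}\end{cases}\tag{3}$$
In particular $\|T_t\Pi_t\|\le4$, and so $\|T^\#\Pi\|\le4^\kappa$.

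### B. Several Layers In One Move

If $W$ commutes with multiplication by $x_e$, put
$$\delta_e(W)=[a_e,W]=[W,a_e^\dagger].$$
Note that $\delta_e(W)^\dagger=\delta_e(W^\dagger)$.

Take $g\le b$ free layers and join them in a row by their memory legs, with a fixed contraction on each joining wire. Call this a *run*. It has two open memory legs and $2g$ open message legs. Orient them arbitrarily. The run *turns* if its two memory legs have the same orientation. For $W$ commuting with all variables of the run, define
$$\mathcal D(W)=\sum_{e_1,\dots,e_g}\Pi'\,\delta_{e_1}\cdots\delta_{e_g}(W)\,\Pi'\otimes(T_{e_1}\cdots T_{e_g}).$$
Here $\Pi'$ is the product of the projectors $\Pi_t$ of the run, and the tensors are contracted along the joining wires. If $W$ commutes with the variables of another layer, then so does $\mathcal D(W)$.

If the run does not turn, list its layers from the memory in-leg to the memory out-leg. Choose a *split* of this list into an initial and a final part, either of which may be empty. A message leg is *misplaced* if it is an out-leg in the initial part or an in-leg in the final part.

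**Lemma VI.2.** *If the run turns, then $\|\mathcal D(W)\|\le N^{-1/4}d^g\|W\|$. If it does not turn, and some split has $q$ misplaced legs, then $\|\mathcal D(W)\|\le4^gd^{(q-g)/2}\|W\|$.*

*Proof.* Let $\|W\|=1$. We use induction on $g$, and prove in addition that a run that does not turn has norm at most $d^g$. For $g=1$, all claims follow from (3) by choosing the appropriate one of the two expressions for $\delta_e$.

Let $g>1$. Taking the adjoint reverses all legs and preserves the claims. We may therefore assume that the first memory leg is in and, if the run does not turn, that the last layer lies in the final part.

Let $W'$ be the operator for the first $g-1$ layers. Write $\theta$ for its norm when its last memory leg is out, and $\beta$ for its norm when that leg is in. By induction, $\theta\le d^{g-1}$ and $\beta\le N^{-1/4}d^{g-1}$.

Suppose the run does not turn, and its last layer has $h$ message in-legs. Use $\delta_e(W')=a_eW'-W'a_e$. In the first term, orient the joining wire from $W'$ to the last layer. In the second term, orient it the other way. Each term is then a composition of two operators, and (3) gives
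$$\|\mathcal D(W)\|\le2d^{(h-1)/2}\theta+N^{-1/4}\beta .$$
For $d\ge16$ this is at most $d^g$. Moreover, the shorter run has $q-h$ misplaced legs, so $\theta\le4^{g-1}d^{(q-h-g+1)/2}$. Also $N^{-1/4}\beta\le d^{g-6b}\le d^{-g/2}$. Together these give the bound $4^gd^{(q-g)/2}$.

Suppose instead that the run turns. Use $\delta_e(W')=W'a_e^\dagger-a_e^\dagger W'$, again orienting the joining wire in the order of composition. By (3),
$$\|\mathcal D(W)\|\le2\sqrt d\,\beta+N^{-1/4}\theta\le N^{-1/4}d^g .$$
This completes the induction. ∎

Choosing the split at one of the two ends gives $q\le g$. So every run satisfies $\|\mathcal D(W)\|\le4^g\|W\|$. A run that turns satisfies $\|\mathcal D(W)\|\le d^{-2b}\|W\|$, which is stronger than any of the other bounds.

### C. The Whole Chain

*Proof* (Of Lemma V.4). We truncate the degree, expand the result into networks, and bound each network by summing over schedules.

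**Truncation.** Apply Lemma IV.2 to both strategies. The quantity $\langle\phi_j|T^\#|\psi_j\rangle$ is bilinear in their tensors, and the entries of $T$ are homogeneous multilinear polynomials of degree $\kappa-|J|$. So the expectation is multiplied by exactly $2^{-(\kappa-|J|)}$. It suffices to bound it for the new chain.

Regard $\psi_i$ and $\phi_i$ as vectors in $L^2$ tensored with the chain's registers. Each player, holding her input in uniform superposition, is a partner for the other. Hence all these vectors have expected degree at most $2\Gamma$, where $\Gamma\le10s\,d^b$. Applying $\Pi$ to any of them therefore changes it by at most $\sqrt{2\Gamma/D}$. Put
$$\psi'=\Pi W_j\cdots\Pi W_1\xi,\qquad\phi'=\Pi W_{j+1}^\dagger\cdots\Pi W_s^\dagger\xi' .$$
These vectors are within $s\sqrt{2\Gamma/D}$ of $\psi_j$ and $\phi_j$, respectively.

We have $\|T^\#\psi'\|\le4^\kappa$. Also, $\phi_j$ has norm at most 1 on every input, so $\|T^{\#\dagger}\phi_j\|^2\le\mathbf E\|T\|^2\le2^{O(b)}$ by Fact II.2. Thus
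$$\big|\langle\phi_j|T^\#|\psi_j\rangle-\langle\phi'|T^\#|\psi'\rangle\big|\le2^{O(b)}d^{-5b/2}. \tag{4}$$

**Networks.** Expand $T^\#$ into its $n^2$ entries, and absorb each matrix unit into $W_j$. Expand each entry further by summing over the two message indices of every fixed layer. In every track that has no free layer, also sum over one memory index. There are fewer than 60 such tracks, so the total number of terms is at most
$$n^2d^{120b}N^{60}\le d^{889b}. \tag{5}$$

Up to a scalar of modulus at most 1, each term is multiplication by a polynomial given by a network of free layers. The network has three kinds of connections.

- A message wire joins layers $t$ and $t+1$ whenever both are free.
- A memory wire, carrying a contraction, joins successive free layers on the same memory register, unless a track without free layers lies between them.
- Every other leg is *capped* by a vector of norm at most 1.

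Every wire either lies within one track or joins layers with different owners.

**Schedules.** For each free layer, write $x_e=a_e+a_e^\dagger$. Move $a_e$ towards $\xi$ and $a_e^\dagger$ towards $\xi'$. Both vanish on arrival, since $\xi$ and $\xi'$ do not depend on the inputs. Passing $\Pi_t$ only lowers its cutoff to $D-1$. Passing a move $W_i$ leaves a term with $\delta_e(W_i)$, which is zero unless that move belongs to the layer's owner.

The result is a sum over *schedules*. A schedule assigns to each free layer a *time*, which is the index of one of its owner's moves.

Fix a schedule. Cut each track into maximal sequences of successive free layers with the same time. These are our runs. A wire between distinct runs always joins different times, and we orient it from the earlier time to the later one. Capped legs may be oriented as we please.

The term for this schedule is now a composition of $s$ operators and of degree projectors, with identities on the wires in transit. The $i$-th operator is obtained from $W_i$ by applying $\mathcal D$ once for each run at time $i$. So the term is at most the product, over all runs, of the bounds in Lemma VI.2.

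**One phase.** Consider a phase with $f$ fixed layers. We bound the product over its runs in terms of the times in this phase alone.

Call a run *extremal* if it has two neighbouring runs in its track, and both are earlier or both are later. An extremal run turns. If the phase has $\nu$ extremal runs, its product is therefore at most $4^{2b}d^{-2b\nu}$.

The times in each track then consist of at most $\nu+1$ monotone pieces. They can be described by at most $b+(\nu+2)s\le(\nu+2)b$ instructions of the form "up", "down" or "place the next layer". So there are at most $16^{(\nu+2)b}$ such schedules for the phase. The sum over all $\nu\ge1$ is at most $2^{O(b)}d^{-2b}$.

Now let $\nu=0$, so that the times in both tracks are monotone. Consider the message wires inside the phase, in their natural order. We claim that in one of the two tracks, every run that does not turn has a split that misplaces at most one of these wires. There are three cases.

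1. *One track has at most one run.* Then each run of the other track has all its wires in, or all out. A split at one end misplaces none.

2. *Both tracks have several runs, and their times move in the same direction.* By symmetry, say that they increase. A run that does not turn then has its memory in-leg on the left. Its wires meet the other track at nondecreasing times, so the in-wires come before the out-wires. The change may fall between the two legs of one layer, which misplaces one wire.

3. *Both tracks have several runs, and their times move in opposite directions.* Along the wires, Alice's time minus Bob's time is monotone, so it changes sign at most once. A run with both in-wires and out-wires must be incident to the two wires on either side of this change. If each track had such a run, those two wires would join the same pair of runs, and so would have the same sign. Hence in one track every run has all its wires in, or all out.

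This proves the claim. Orient the capped message legs of that track so that none is misplaced. The track has at most $s/2$ runs, and at most one message wire that leaves the phase. So it has at most $s/2+1\le s$ misplaced legs in total. It also has at least $b-f$ free layers. Using the bound $4^g$ for the runs of the other track, the product for the phase is at most $4^{2b}d^{(s+f-b)/2}$.

Summing over all schedules of the phase, including those with $\nu\ge1$, gives at most $2^{O(b)}d^{(s+f-b)/2}$.

**Conclusion.** Multiply over the $K$ phases, using $s\le b/2$ and $|J|<60b$. Each network contributes at most
$$2^{O(b)}d^{(Ks+|J|-Kb)/2}\le2^{O(b)}d^{-970b}.$$
By (5), $|\langle\phi'|T^\#|\psi'\rangle|\le2^{O(b)}d^{-81b}$. Add the error (4) and restore the factor $2^{\kappa-|J|}$. The result is at most $2^{O(b)}d^{-5b/2}\le d^{-2b}$. ∎

## References

[1] H. Klauck, A. Nayak, A. Ta-Shma and D. Zuckerman, "Interaction in quantum communication," *IEEE Transactions on Information Theory*, 2007; quant-ph/0603135.

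[2] I. Kremer, *Quantum Communication*, M.Sc. thesis, Hebrew University, 1995.

[3] R. Jain, J. Radhakrishnan and P. Sen, "The quantum communication complexity of the pointer chasing problem: the bit version," FSTTCS, 2002.

[4] S. Aaronson and A. Ambainis, "Quantum search of spatial regions," *Theory of Computing*, 2005.

[5] R. Jain, J. Radhakrishnan and P. Sen, "A lower bound for bounded round quantum communication complexity of set disjointness," FOCS, 2003.

[6] M. Braverman, A. Garg, Y. K. Ko, J. Mao and D. Touchette, "Near-optimal bounds on bounded-round quantum communication complexity of disjointness," FOCS, 2015; arXiv:1505.03110.

[7] U. Girish, M. Sinha, A. Tal and K. Wu, "The power of adaptivity in quantum query algorithms," STOC, 2024; arXiv:2311.16057.

[8] N.-H. Chia, K.-M. Chung, Y.-C. Hsieh, H.-H. Lin, Y.-T. Lin and Y.-C. Shen, "On the impossibility of general parallel fast-forwarding of Hamiltonian simulation," arXiv:2305.12444.

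[9] R. Raz, "Exponential separation of quantum and classical communication complexity," STOC, 1999.

[10] S. Arunachalam, U. Girish and N. Lifshitz, "One clean qubit suffices for quantum communication advantage," arXiv:2310.02406.

[11] A. Fujiwara and H. Imai, "A fibre bundle over manifolds of quantum channels and its application to quantum statistics," *Journal of Physics A*, 2008.

[12] A. Altherr and Y. Yang, "Quantum metrology for non-Markovian processes," *Physical Review Letters*, 2021.

[13] G. Gutoski and J. Watrous, "Toward a general theory of quantum games," STOC, 2007; quant-ph/0611234.

[14] M. Zhandry, "How to record quantum queries, and applications to quantum indifferentiability," CRYPTO, 2019.

[15] R. Raz and A. Tal, "Oracle separation of BQP and PH," STOC, 2019.

[16] A. Buchholz, "Norm of convolution by operator-valued functions on free groups," *Proceedings of the AMS*, 1999.

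[17] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027.

[18] U. Haagerup and S. Thorbjørnsen, "Random matrices and K-theory for exact C\*-algebras," *Documenta Mathematica*, 1999.

[19] G. Pisier, "Grothendieck's theorem, past and present," *Bulletin of the AMS*, 2012.
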